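# Security Protection in Private Average Consensus: An Exact Graph Condition and a Topology-Free Error Bound for Fast-Decaying Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the privacy-preserving average consensus algorithm of Mo and Murray, with symmetric weights, when $p$ of the $n$ agents inject arbitrary inputs. Sun and Mo proved that, under a rank condition, the absence of alarms from their detector implies consensus. We show that when every benign agent runs that detector, this implication holds if and only if the benign agents form a weakly connected dominating set. We also find the exact worst-case convergence rate for any placement of detectors.

We then give a detector that uses the same data and controls the error of the consensus value. Suppose the weights are nonnegative, and the noise and the threshold decay at fixed rates faster than every mode of the weight matrix. Suppose also that either the rank condition holds, or the graph condition holds and the weights are generic. At fixed false alarm and confidence levels, undetected attackers then cause an error $O(p\sqrt{\log n}/n)$, with a constant independent of the graph and the weights. For $p\le n^{1/2-\varepsilon}$, no detector achieves a smaller order. On rings, the earlier detector admits an error exponential in $n$, and so do all local detectors once the noise decays more slowly than an explicit threshold.

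**Key Words:** multi-agent systems; average consensus; privacy; attack detection

## 1 Introduction

Average consensus is a building block of distributed estimation, optimization and sensor fusion. Each agent sees only its neighbors, so the algorithm is exposed to two kinds of insiders. Malicious agents inject signals to shift the limit or to destroy agreement. Curious agents use the messages they receive to learn the initial states of others.

Against malicious agents, Sundaram and Hadjicostis [1] and Pasqualetti, Bicchi and Bullo [2] related detection to strong observability and connectivity. In a $\kappa$-connected network with generic weights, each agent can detect up to $\kappa-1$ attackers by itself [2]. Against curious agents, Mo and Murray [3] masked the states with exponentially decaying noise of total sum zero.

The two goals interfere, because an attacker can hide in the masking noise. Liu, Ren and Mo [4] combined the noise with an estimator-based detector and approximated the reachable set of the attack. Sun and Mo [5] used a sliding-window residual with threshold $c\rho^k$. Under a rank condition equivalent to strong observability, they proved that a run without alarms reaches consensus, bounded its rate, and gave a network-dependent interval for the error.

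Other approaches change the protocol. Fiore and Russo [6] obtain differentially private agreement within the range of the benign values. He et al. [7] bound the effect of dishonest nodes by neighbor monitoring. Yuan and Ishii [8] and Zheng et al. [9] detect attackers by relaying two-hop information. Ramos et al. [10] run one consensus process per candidate set of attackers, assuming that the attackers' states converge.

This paper keeps the protocol and the attack model of [5], and improves its consensus and error theorems in three respects.

1. **Consensus.** We replace the rank condition by a necessary and sufficient condition and find the exact worst-case rate (Theorem 4.3). When all benign agents run detectors, the condition says that the graph stays connected after the edges between attackers are deleted (Corollary 4.1). It allows any set of pairwise nonadjacent attackers, and any $\min\{2\kappa-1,d_{\min}\}$ attackers, where $d_{\min}$ is the minimum degree.
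2. **Error.** We characterize when the error can be bounded at all. If it can, and the threshold decays faster than every mode of $A$, a new detector run by all benign agents keeps the error within
$$\frac pn\cdot\frac{c(\rho+\|A\|_\infty)}{1-\rho}$$
of a centered Gaussian variable of variance $p/n^2$ (Theorem 4.4). For fixed decay parameters, $c=O(\sqrt{\log n})$ suffices on every graph.
3. **Lower bounds.** For nonnegative weights, the resulting order is optimal when $p\le n^{1/2-\varepsilon}$, even among centralized detectors (Theorem 4.6). On rings that satisfy the rank condition, one attacker causes an exponentially large error if the detector of [5] is used, if only one distant agent monitors, or if the noise decays too slowly (Theorem 4.7).

Our guarantees are collective: either some benign agent raises an alarm, or the computation succeeds. Chen, Kar and Moura [11] used this form of guarantee for distributed estimation. We do not identify or remove attackers.

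Several of our tools are known. The role of invariant zeros goes back to strong detectability [12] and appears in the study of stealthy attacks [2, 13]. Dominating sets of monitors occur in a different impact problem in [14], and weakly connected domination is from [15]. The new detector is a set-membership test in the sense of [16]. Theorem 4.6 uses the sparse-mixture method from statistics [17].

Section 2 states the model and Section 3 recalls the privacy mechanism. Section 4 contains the results and their proofs. Section 5 evaluates the bounds on an example, and Section 6 concludes.

**Notations:** $e_j$ is the $j$th basis vector, $\mathbf 1$ is the all-one vector, and $\mathbf 1_S$ is the indicator of $S$. For $\xi\in\mathbb R^n$, put $\bar\xi=\mathbf 1^\top\xi/n$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and the matrix norms they induce. $X^+$ is the pseudoinverse. For a sequence $f$, $\operatorname{rate}(f)=\limsup_k\|f(k)\|^{1/k}$. The letter $K$ denotes constants that may change between occurrences. They may depend on the weights, the attacker set and the decay parameters, but not on $c$, $k$ or the run.

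## 2 Problem Formulation

### 2.1 Average Consensus

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ agents. Let $\mathcal N_i$ be the set of neighbors of $i$, and $\mathcal N[i]=\mathcal N_i\cup\{i\}$. The weight matrix $A$ is symmetric and known to all agents. For $i\ne j$, $a_{ij}\neq0$ exactly when $(i,j)\in E$. With eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, we assume throughout:

- **(A1)** $\lambda_1=1$ and $|\lambda_i|<1$ for $i\ge2$;
- **(A2)** $A\mathbf 1=\mathbf 1$.

Put
$$\lambda_*=\max\{|\lambda_2|,|\lambda_n|\},\qquad \mu=\min_i|\lambda_i|.$$
Then $A^k\xi\to\bar\xi\mathbf 1$ at rate at most $\lambda_*$. If $A$ is nonnegative, then $\|A\|_\infty=1$. The matrix is determined by its edge weights, and *generic* means outside a Lebesgue null set of edge weights.

### 2.2 Attack Models

An unknown set $F$ of $p$ agents, $1\le p<n$, is both malicious and curious. The benign agents form $H=V\setminus F$. At time $k$ the attackers add $u(k)\in\mathbb R^p$ to their updates, through the matrix $B=[e_j]_{j\in F}$. As in [5], each agent sends the same value to all its neighbors.

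Our upper bounds allow $u$ to depend on all initial states and all noise. The attacks in our lower bounds are deterministic.

**Definition 2.1.** Let $G_H$ be the graph on $V$ that keeps the edges with at least one benign endpoint. The set $H$ is *weakly connected dominating* if $G_H$ is connected.

We use two immediate facts.

- **(G1)** If $G_H$ is connected, the sets $\mathcal N[i]$, $i\in H$, cover $V$, and any two of them are joined by a chain of overlapping ones.
- **(G2)** If $S\ne V$ is a component of $G_H$, then $\mathbf 1_S$ is constant on each $\mathcal N[i]$, $i\in H$. Hence $(I-A)\mathbf 1_S$ is supported on $F$. It is nonzero by (A1).

**Lemma 2.1.** *$H$ is weakly connected dominating if no two attackers are adjacent. The same holds if $G$ is $\kappa$-connected and $p\le\min\{2\kappa-1,d_{\min}\}$.*

*Proof.* In the first case $G_H=G$. In the second, suppose $V$ splits into two nonempty parts such that every crossing edge has both ends in $F$. If one part lies in $F$, so does the closed neighborhood of each of its agents, and $p>d_{\min}$. Otherwise, in each part, the attackers separate the benign agents of that part from the other part. Then $p\ge2\kappa$. ∎

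## 3 Privacy Protection Against Curious Attackers

**Algorithm 3.1** ([3]). Fix $0<\varphi<1$. Let $v(0),v(1),\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, and set
$$w(0)=v(0),\qquad w(k)=\varphi^kv(k)-\varphi^{k-1}v(k-1)\quad(k\ge1).$$
The agents broadcast $z(k)=x(k)+w(k)$.

Under attack the update is $x(k+1)=Az(k)+Bu(k)$, so
$$z(0)=x(0)+v(0),\qquad z(k+1)=Az(k)+w(k+1)+Bu(k).\tag{1}$$
A run with $u=0$ is *attack-free*. By the Borel–Cantelli lemma, almost surely
$$\operatorname{rate}(w)\le\varphi,\qquad \sum_{k\ge1}w(k)=-v(0).\tag{2}$$
We work on this event.

**Remark 3.1.** The detectors below only listen. For given $A$ and $\varphi$ the broadcasts are those of [3, 5], so the privacy results of those papers apply to them unchanged. Our proofs do not use these results.

The next lemma measures how much the noise can hide. It is used for the lower bounds.

**Lemma 3.1.** *Let $\mathcal E$ be a measurable set of broadcast sequences that has probability at most $\alpha$ under an attack-free run from any initial state. Let $g$ be a deterministic sequence with $g(k+1)=Ag(k)$, except that $g(T)=Ag(T-1)+f$ for one $T\ge1$. If*
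$$\|f\|^2\sum_{k<T}\varphi^{-2k}\le\tfrac14,$$
*then $\mathbb P[z+g\in\mathcal E]\le\sqrt{2\alpha}$ for every attack-free run $z$.*

*Proof.* Replace $v(k)$ by $v(k)-\varphi^{-k}f$ for $k<T$. This subtracts $f$ from $w(0)$, adds $f$ to $w(T)$, and changes no other $w(k)$. Hence $z+g$ is the attack-free run from $x(0)+g(0)+f$ driven by the shifted noise. The likelihood ratio of this Gaussian shift has second moment at most $\exp(1/4)<2$. Apply the Cauchy–Schwarz inequality. ∎

## 4 Security Protection Against Malicious Attackers

### 4.1 Attack Detector

Agent $i$ observes $y_i(k)=C_iz(k)$, where $C_i$ selects the coordinates in $\mathcal N[i]$. A *local detector* is any alarm rule based on $y_i$. An agent is *silent* if it never raises an alarm. Fix $c>0$ and $\varphi<\rho<1$, common to all agents.

**Definition 4.1 (Window Detector [5]).** Let $Y_i(k)$ stack $y_i(k),\dots,y_i(k+n)$, and let $\mathcal O_i$ stack $C_i,C_iA,\dots,C_iA^n$. The residual is $r_i(k)=(I-\mathcal O_i\mathcal O_i^+)Y_i(k)$. Agent $i$ raises an alarm if $\|r_i(k)\|>c\rho^k$ for some $k$.

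This detector may explain each window by a different initial state. We require one explanation for the whole record.

**Definition 4.2 (History Detector).** Agent $i$ raises an alarm at time $T$ if no $\xi\in\mathbb R^n$ satisfies
$$\|y_i(k)-C_iA^k\xi\|_\infty\le c\rho^k\tag{3}$$
for all $0\le k\le T$.

This is a linear feasibility problem in $n$ variables. It requires no knowledge of $F$ or $p$. Neither detector is affected by adding a sequence $C_iA^k\xi$ to $y_i$.

**Lemma 4.1.** *The history detector of agent $i$ is silent if and only if a single $\xi^i$ satisfies (3) for all $k\ge0$.*

*Proof.* We may restrict $\xi$ to $(\ker\mathcal O_i)^\perp$. For $T\ge n$ the feasible sets are then compact and nested. If all are nonempty, so is their intersection. The converse is immediate. ∎

The next lemma is the classical Lyapunov–Perron construction.

**Lemma 4.2.** *For each $\omega>0$ there are matrices $\Gamma(l)$, $l\in\mathbb Z$, with $\|\Gamma(l)\|\le\omega^l$ and the following property. If $g(k+1)=Ag(k)+f(k+1)$ and $\sum_{t\ge1}\omega^{-t}\|f(t)\|<\infty$, then for some $\xi$,*
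$$g(k)-A^k\xi=\sum_{t\ge1}\Gamma(k-t)f(t)\qquad(k\ge0).$$

*Proof.* Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus greater than $\omega$. Put $\Gamma(l)=A^l(I-\Pi)$ for $l\ge0$ and $\Gamma(l)=-A^l\Pi$ for $l<0$, with the inverse taken on the range of $\Pi$. Symmetry of $A$ gives the norm bound.

The matrix $\Gamma(l+1)-A\Gamma(l)$ equals $I$ for $l=-1$ and vanishes otherwise. Thus the series converges and satisfies the same recursion as $g$. Their difference has the form $A^k\xi$. ∎

**Lemma 4.3.**

1. *Let $\rho<\rho'<1$. If the window detector with parameters $(c,\rho)$ is silent, so is the history detector with parameters $(Kc,\rho')$.*
2. *For every $c>0$ there is a noise event of positive probability on which, for every $x(0)$, the attack-free run leaves both detectors silent at all agents.*

*Proof.* (1) Put $\eta(k)=\mathcal O_i^+Y_i(k)$, so that $Y_i(k)=\mathcal O_i\eta(k)+r_i(k)$. Comparing consecutive windows gives
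$$\|C_iA^t(\eta(k+1)-A\eta(k))\|\le2c\rho^k\qquad(0\le t<n).$$
The subspace $(\ker\mathcal O_i)^\perp$ contains every $\eta(k)$, and it is $A$-invariant because $A$ is symmetric. The first $n$ blocks of $\mathcal O_i$ are jointly injective on it. Hence $\|\eta(k+1)-A\eta(k)\|\le Kc\rho^k$.

Lemma 4.2 with $\omega=\rho'$ gives $\|\eta(k)-A^k\xi\|\le Kc(\rho')^k$. Since $\|y_i(k)-C_i\eta(k)\|\le c\rho^k$, the claim follows.

(2) Lemma 4.2 gives $\|z(k)-A^k\xi\|\le X\rho^k$, where
$$X=\sum_{t\ge1}\rho^{-t}\|w(t)\|\le K\sum_{t\ge0}(\varphi/\rho)^t\|v(t)\|.$$
The last series is below any prescribed positive number with positive probability. Indeed, a distant tail is small with probability at least $1/2$ by Markov's inequality. Independently, the finitely many other terms are small with positive probability. Both detectors are silent when $X\sqrt{n+1}\le c$. ∎

### 4.2 False Alarm Rate

**Definition 4.3 (False Alarm Rate).** The false alarm rate of a collection of detectors is the supremum over $x(0)$ of the probability that at least one of them ever raises an alarm in an attack-free run.

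**Theorem 4.1.** *The history detectors of all $n$ agents together have false alarm rate at most*
$$\frac{2n}{\rho-\varphi}\exp\Big(-\frac{c^2(\rho-\varphi)^2}{16}\Big).$$
*In particular, the rate is at most $\alpha\in(0,1)$ if*
$$c\ge c_\alpha:=\frac4{\rho-\varphi}\sqrt{\log\frac{2n}{(\rho-\varphi)\alpha}}.\tag{4}$$

*Proof.* Apply Lemma 4.2 to (1) with $\omega=(\varphi+\rho)/2$, and put $d(k)=z(k)-A^k\xi$. Each $d_j(k)$ is a centered Gaussian variable. By Minkowski's inequality its standard deviation is at most
$$\sum_{t\ge1}\omega^{k-t}\sqrt2\,\varphi^{t-1}=\frac{2\sqrt2\,\omega^k}{\rho-\varphi}.$$
Let $\tau=c^2(\rho-\varphi)^2/16$. We may assume $\tau\ge1$, since otherwise the stated bound exceeds one. Bernoulli's inequality gives $(\rho/\omega)^{2k}\ge1+k(\rho-\varphi)$. Therefore
$$\mathbb P[|d_j(k)|>c\rho^k]\le\exp\big(-\tau(\rho/\omega)^{2k}\big)\le\exp\big(-\tau-k(\rho-\varphi)\big).$$
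Outside these events, $\xi$ satisfies (3) for all agents and all times. Sum over $j$ and $k$, using $\sum_k\exp(-k(\rho-\varphi))\le2/(\rho-\varphi)$. ∎

### 4.3 Detectability

Consider the noise-free system
$$q(k+1)=Aq(k)+Bu(k).\tag{5}$$
The *rank condition* of [5] at agent $i$ is equivalent to strong observability [5, Lemma 4.2]: every solution of (5) with $C_iq\equiv0$ has $q(0)=0$. By time invariance, such a solution vanishes identically. We use the condition only in this form.

**Definition 4.4 (Jointly Undetectable Input).** An input $u$ is jointly undetectable if there are a solution $q$ of (5) and vectors $\xi^i$ such that $C_iq(k)=C_iA^k\xi^i$ for all $i\in H$ and $k\ge0$.

Different agents may use different explanations $\xi^i$. We first show that, generically, one shared coordinate forces them to agree. For related genericity results see [18].

**Lemma 4.4.** *For generic weights, $(A,e_j^\top)$ is observable for every $j\in V$.*

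*Proof.* Fix $j$. The determinant of the observability matrix is a polynomial in the edge weights. It suffices to make it nonzero for one real choice of weights, with zeros allowed. So we need a weighted Laplacian $I-A$ with simple eigenvalues and no eigenvector vanishing at $j$.

Grow a spanning tree from $j$ with positive weights. The property is trivial for one vertex. Suppose it holds on $l$ vertices, and attach a leaf with weight $\epsilon>0$. For small $\epsilon$, the $l-1$ nonzero eigenvalues stay simple, and their eigenvectors stay nonzero at $j$. The eigenvalue zero is simple, with eigenvector $\mathbf 1$.

The remaining eigenvalue is positive and tends to zero with $\epsilon$. Every limit of its unit eigenvector is constant on the old vertices and orthogonal to $\mathbf 1$. Such a limit is proportional to $(1,\dots,1,-l)$. So this eigenvector is also nonzero at $j$ for small $\epsilon$. ∎

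For a family $\Xi=(\xi^i)_{i\in H}$, define the *mismatch*
$$M(\Xi)=\max\big\{|e_j^\top A^t(\xi^i-\xi^{i'})|:\ i,i'\in H,\ j\in\mathcal N[i]\cap\mathcal N[i'],\ 0\le t<n\big\}.$$

**Lemma 4.5.** *Let $H$ be weakly connected dominating.*

1. *If $M(\Xi)=0$, then $q_j(k)=e_j^\top A^k\xi^i$ for $j\in\mathcal N[i]$ defines a solution of (5) with a jointly undetectable input $u$. Every jointly undetectable input arises in this way. It decays exponentially, and for every $i\in H$,*
$$\sum_{k\ge0}\mathbf 1^\top u(k)=n\big(\bar\xi^i-\bar q(0)\big).\tag{6}$$
2. *For every $\Xi$ there is a family $(\eta^i)$ of zero mismatch with $\max_i\|\xi^i-\eta^i\|\le KM(\Xi)$.*
3. *Let $\mu>0$ and let $s\ge0$ be an integer. Suppose $|e_j^\top A^t(\xi^i-\xi^{i'})|\le2c\rho^t$ for all $i,i',j$ as above and all $s\le t<s+n$. Then $M(\Xi)\le Kc(\rho/\mu)^s$, with $K$ independent of $s$.*

*Proof.* (1) By the Cayley–Hamilton theorem, zero mismatch gives agreement on overlaps at all times. By (G1), $q$ is defined on all of $V$. For benign $i$,
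$$q_i(k+1)=\sum_{j\in\mathcal N[i]}a_{ij}e_j^\top A^k\xi^i=(Aq(k))_i.$$
Hence $q$ solves (5), and its input is jointly undetectable. Conversely, the family in Definition 4.4 has zero mismatch.

On $\mathcal N[i]$, $q(k)$ converges exponentially to $\bar\xi^i$. These limits coincide by (G1), so $u$ decays exponentially. Multiplying (5) by $\mathbf 1^\top$ and summing gives (6).

(2) $M$ is a seminorm on a finite-dimensional space, so it is a norm on the orthogonal complement of its kernel. Project $\Xi$ onto the kernel.

(3) Write $e_j^\top A^t(\xi^i-\xi^{i'})=\sum_\lambda b_\lambda\lambda^t$, summing over the distinct eigenvalues. Inverting a Vandermonde matrix that does not depend on $s$ gives $|b_\lambda\lambda^s|\le Kc\rho^s$. Thus $|b_\lambda|\le Kc(\rho/\mu)^s$. ∎

**Theorem 4.2.** *Consider the statements:*

- *(a) the rank condition holds at some benign agent;*
- *(b) zero is the only jointly undetectable input;*
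- *(c) $H$ is weakly connected dominating.*

*For all weights, (a) implies (b) and (b) implies (c). For generic weights, (b) and (c) are equivalent for every $F$.*

*Proof.* (a ⇒ b): Let the rank condition hold at $i$. In Definition 4.4, $q(k)-A^k\xi^i$ solves (5) and has zero output at $i$. It therefore vanishes, so $Bu\equiv0$.

(b ⇒ c): If (c) fails, then by (G2) the constant sequence $q\equiv\mathbf 1_S$ has a nonzero jointly undetectable input. Each $\xi^i$ is $0$ or $\mathbf 1$.

(c ⇒ b): For the weights of Lemma 4.4, $\xi^i=\xi^{i'}$ whenever $\mathcal N[i]$ meets $\mathcal N[i']$. By (G1), $q(k)=A^k\xi$ for a single $\xi$. Hence $u=0$. ∎

### 4.4 Asymptotic Consensus and Error

We now determine when silence forces consensus, how fast consensus is reached, and how far its value can be moved.

**Definition 4.5 (Convergence Rate and Error).** The convergence rate is $\varrho=\operatorname{rate}(x-\bar x\mathbf 1)$. If $x(k)\to\gamma\mathbf 1$, the error is $e=\gamma-\bar x(0)$.

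By (1) and (2), $e=\frac1n\sum_k\mathbf 1^\top u(k)$, as in [5].

Let a nonempty set $D\subseteq H$ of agents run window or history detectors. We say that *silence guarantees consensus* if, for every initial state and every attack, $x(k)-\bar x(k)\mathbf 1\to0$ almost surely on the event that all agents in $D$ are silent.

Let $P(s)$ stack the rows of $sI-A$ indexed by $H$ and the matrices $C_i$, $i\in D$. Put
$$Z=\{s\in\mathbb C:\ker P(s)\ne\{0\}\},\qquad \zeta=\sup_{s\in Z}|s|,$$
with $\zeta=0$ if $Z$ is empty. The set $Z$ is either finite or all of $\mathbb C$.

**Theorem 4.3.** *Silence guarantees consensus if and only if both of the following hold:*

- *(C1) $\zeta<1$;*
- *(C2) if $h\in\mathbb R^n$ is constant on each $\mathcal N[i]$, $i\in D$, and $(I-A)h$ is supported on $F$, then $h$ is constant.*

*In that case, almost surely on the event of silence, $x(k)$ converges and*
$$\varrho\le\max\{\rho,\lambda_*,\zeta\}.\tag{7}$$
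*For some initial state and some input, silence and equality in (7) occur together with positive probability.*

*Proof.* **Sufficiency.** By Lemmas 4.1 and 4.3, letting $\rho'\downarrow\rho$, each $y_i$ with $i\in D$ converges to a constant vector at rate at most $\max\{\rho,\lambda_*\}$.

Put $\Delta(k)=z(k+1)-z(k)$, and let $\sigma$ be the forward shift. The benign rows of $(\sigma I-A)\Delta$ are those of $w(k+2)-w(k+1)$. Therefore
$$\operatorname{rate}(P(\sigma)\Delta)\le\max\{\rho,\lambda_*\}.$$
By (C1), the $n\times n$ minors of $P(s)$ have a nonzero greatest common divisor $\chi(s)$, whose roots form $Z$. The adjugate formula for each minor, together with Bézout's identity, gives a polynomial matrix $Q$ with $Q(s)P(s)=\chi(s)I$. So $\chi(\sigma)\Delta$ obeys the same rate bound.

Solving a first-order recursion shows that every sequence $f$ satisfies
$$\operatorname{rate}(f)\le\max\{|s|,\operatorname{rate}((\sigma-s)f)\}.$$
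Applying this to each factor of $\chi$ gives $\operatorname{rate}(\Delta)\le\max\{\rho,\lambda_*,\zeta\}<1$. Hence $z(k)$ and $x(k)$ converge, at most at this rate, to a vector $h$. This vector satisfies the hypotheses of (C2), so it is constant.

**Necessity.** Work on the event of Lemma 4.3(2) for the threshold constant $c/2$. The attack-free run reaches consensus at rate at most $\max\{\varphi,\lambda_*\}$. Adding any solution $q$ of (5) to it gives a valid attacked run.

If $h$ violates (C2), add $q\equiv h$. Each agent in $D$ sees an added constant vector, so it stays silent, and consensus fails.

If (C1) fails, take $s\in Z$ with $|s|\ge1$ and $0\ne h\in\ker P(s)$. The vector $h$ is not constant, because it vanishes on $D$. The real and imaginary parts of $s^kh$ solve (5) and are invisible to $D$. Adding a suitable one of them destroys consensus.

**Sharpness.** We use the same event and distinguish three cases.

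- If $\zeta>\max\{\rho,\lambda_*\}$, use the last construction with $|s|=\zeta$.
- If $\rho>\lambda_*$ and $\rho\ge\zeta$, add $q(k)=\epsilon\rho^k(\rho I-A)^{-1}e_j$ with $j\in F$. This solves (5) and has disagreement rate $\rho$. It preserves silence for small $\epsilon>0$.
- Otherwise the maximum is $\lambda_*$. Take two attack-free runs whose initial states differ by an eigenvector with eigenvalue of modulus $\lambda_*$. For each noise outcome, at least one of them has $\varrho=\lambda_*$. So one of them does with positive probability. ∎

**Remark 4.1.** Let $D=\{i\}$. Then (C1) implies (C2), as one sees by subtracting a constant from $h$. The rank condition gives $Z=\emptyset$. Thus the consensus theorem of [5, Theorem 4.3] is a special case, and its rate bound is attained.

**Corollary 4.1.** *Let all benign agents run window or history detectors. For every weight matrix satisfying the assumptions of Section 2.1, silence guarantees consensus if and only if $H$ is weakly connected dominating. The worst-case rate is then exactly $\max\{\rho,\lambda_*\}$.*

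*Proof.* If $G_H$ is connected, (G1) gives $Z=\emptyset$ and (C2). Otherwise the vector in (G2) violates (C2). ∎

The error is governed by the following condition.

**(U)** $H$ is weakly connected dominating, and every jointly undetectable input satisfies $\sum_k\mathbf 1^\top u(k)=0$.

By Theorem 4.2, (U) holds whenever the rank condition holds at one benign agent. For generic weights, (U) is equivalent to the graph condition.

**Theorem 4.4 (Error of the Consensus Value).**

1. *Suppose (U) holds, $\varphi<\rho<\mu$, and all benign agents run the history detector. Almost surely on the event that they are all silent, consensus is reached with $\varrho\le\lambda_*$, and*
$$\Big|e-\frac1n\sum_{j\in F}v_j(0)\Big|\le\frac pn\cdot\frac{c(\rho+\|A\|_\infty)}{1-\rho}.\tag{8}$$
*Consequently, for every attack and every $0<\beta<1$,*
$$\mathbb P\Big[\text{silence and }|e|>\frac pn\cdot\frac{c(\rho+\|A\|_\infty)}{1-\rho}+\frac{\sqrt{2p\log(1/\beta)}}n\Big]\le\beta.\tag{9}$$
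2. *Suppose (U) holds and $\varphi<\rho<1$ is arbitrary. With either detector, silence of all benign agents implies $|e-\bar v(0)|\le Kc$ almost surely.*
3. *Suppose (U) fails. Then the attackers can either prevent consensus or make $|e|$ arbitrarily large, while each benign agent's observations are distributed as in some attack-free run. In particular, no local detector raises an alarm with probability above its false alarm rate.*

*Proof.* (1) Consensus and the rate follow from Corollary 4.1, since $\rho<\mu\le\lambda_*$.

Take the vectors $\xi^i$ of Lemma 4.1. If $j\in\mathcal N[i]\cap\mathcal N[i']$, both agents observe the same sequence $z_j$. Hence
$$|e_j^\top A^t(\xi^i-\xi^{i'})|\le2c\rho^t\qquad(t\ge0).\tag{10}$$
Letting $s\to\infty$ in Lemma 4.5(3) gives $M(\Xi)=0$. So the local explanations agree exactly on overlaps.

Let $q$ be the solution of (5) given by Lemma 4.5(1), and let $u'$ be its input. Put $d=z-q$. Then (3) and (1) give
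$$\|d(k)\|_\infty\le c\rho^k,\qquad B(u(k)-u'(k))+w(k+1)=d(k+1)-Ad(k).$$
Each coordinate of the right side has modulus at most $c(\rho+\|A\|_\infty)\rho^k$. Sum over the coordinates in $F$ and over $k\ge0$. By (U) and (2), the left side sums to $ne-\sum_{j\in F}v_j(0)$. This proves (8). The Gaussian tail bound for $\sum_{j\in F}v_j(0)$ gives (9).

(2) By Lemma 4.3 it suffices to treat the history detector. By (10), $M(\Xi)\le2c$. Lemma 4.5 gives a family $(\eta^i)$ of zero mismatch within $Kc$ of $\Xi$, and an associated solution $q$. Then $\|q(0)-z(0)\|_\infty\le Kc$. By (U) and (6), $\bar\eta^i=\bar q(0)$. The consensus value is $\bar\xi^i$, so
$$|e-\bar v(0)|=|\bar\xi^i-\bar z(0)|\le|\bar\xi^i-\bar\eta^i|+|\bar q(0)-\bar z(0)|\le Kc.$$

(3) If $G_H$ is disconnected, add $q\equiv\mathbf 1_S$ from (G2) to an attack-free run. Otherwise add an arbitrary multiple of a solution of (5) whose input is jointly undetectable and has nonzero sum. In both cases, each benign agent sees an attack-free run from a shifted initial state. ∎

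With nonnegative weights, fixed $\varphi,\rho,\alpha,\beta$, and $c=c_\alpha$, the bound in (9) is $O(p\sqrt{\log n}/n)$. Its constant does not depend on the graph, the weights or the location of the attackers.

**Remark 4.2.** The condition $\rho<\mu$ can be arranged on any graph without changing the noise. Replace $A$ by $I-\theta(I-A)$ with $\theta=(1-\rho)/2$. All eigenvalues then exceed $\rho$, and $\|A\|_\infty$ does not increase. The cost is that the gap $1-\lambda_2$ is multiplied by $\theta$. Condition (U) is preserved, because zero mismatch and the right side of (6) depend only on the eigenspaces of $A$.

Silence is a condition on the infinite future. The next theorem shows that a large input is also caught after a fixed delay.

**Theorem 4.5.** *Suppose $\rho<\mu$, zero is the only jointly undetectable input, and all benign agents run the history detector. There is $T_0=T_0(A,F,\rho)$ such that, for every $k$, the absence of alarms up to time $k+T_0$ implies*
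$$\|Bu(k)+w(k+1)\|_\infty\le2c(\rho+\|A\|_\infty)\rho^k.$$

*Proof.* By Theorem 4.2, $H$ is weakly connected dominating. Put $T_0=s+n-1$, and let $\xi^i$ satisfy (3) up to time $k+T_0$. Apply parts 3 and 2 of Lemma 4.5 to the family $(A^k\xi^i)$, with $c\rho^k$ in place of $c$. This family is within $Kc\rho^k(\rho/\mu)^s$ of a family of zero mismatch. Choose $s$ with $K(\rho/\mu)^s\le\rho$.

The associated solution $q$ has zero input, so $q(1)=Aq(0)$. Also $\|z(k+t)-q(t)\|_\infty\le2c\rho^{k+t}$ for $t=0,1$. Substitute these bounds into (1). ∎

### 4.5 Lower Bounds on the Error

We first allow the alarm rule to use all broadcasts of all agents. This includes the rule that fires when any one of $n$ local detectors does.

**Theorem 4.6.** *Fix any $G$, $A$, $\varphi$ and $1\le p\le n/2$. Fix an alarm rule based on $z$ with false alarm rate at most $\alpha$. There are a set $F$ of size $p$ with $H$ weakly connected dominating, an initial state, and an attack such that the alarm probability is at most $\sqrt{2\alpha}$ and*
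$$e\ge\frac pn\sqrt{\log\Big(1+\frac n{8p^2}\Big)}.$$

*Proof.* Two-color a spanning tree of $G$. In the larger color class choose $p$ disjoint blocks of size $b=\lfloor n/(2p)\rfloor\ge n/(4p)$. Form $F$ by picking one agent from each block, uniformly and independently. Then $G_H$ contains the spanning tree.

Let $\delta=\sqrt{\log(1+b/(2p))}$. Take $x(0)=-\delta\mathbf 1_F$, $u(0)=\delta\mathbf 1$, and $u(k)=0$ for $k\ge1$. The error is $p\delta/n$, which is at least the stated bound.

By (1), the broadcasts are those of the attack-free run from $0$ with $v(0)$ replaced by $v(0)-\delta\mathbf 1_F$. Let $\mathcal L$ be the likelihood ratio of this shift, averaged over $F$. If $F'$ is an independent copy of $F$, then under the unshifted law
$$\mathbb E\mathcal L^2=\mathbb E\exp(\delta^2|F\cap F'|)=\Big(1+\frac{\exp(\delta^2)-1}b\Big)^p=\Big(1+\frac1{2p}\Big)^p<2.$$
By the Cauchy–Schwarz inequality, the alarm probability averaged over $F$ is at most $\sqrt{2\alpha}$. So the same holds for some $F$. ∎

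**Remark 4.3.** Fix $\varphi<\rho$, $\varepsilon>0$, $\alpha<1/2$ and $\beta<1-\sqrt{2\alpha}$. Take any connected graph with generic nonnegative weights and $\mu>\rho$. Consider guarantees of the form (9) that hold for all attacker sets of size $p$ satisfying the graph condition. By Theorems 4.4 and 4.6, the smallest achievable error bound is $\Theta(p\sqrt{\log n}/n)$ whenever $p\le n^{1/2-\varepsilon}$.

We finally show that the choice of detector, the cooperation of the agents and the decay condition each matter in Theorem 4.4(1).

Consider the ring on $\{-m,\dots,m\}$, with $n=2m+1$ and indices modulo $n$. All edge weights equal $a\in(0,1/4)$, and $F=\{0\}$. Put $\mu_0=1-4a$. Then $\mu>\mu_0$, and $\mu\to\mu_0$ as $n\to\infty$.

The rank condition holds at every benign agent $i$. Indeed, if $C_iq\equiv0$, the benign rows of (5) propagate the zeros along both arcs from $i$ to agent $0$.

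**Theorem 4.7.** *On this ring, assume $m\ge5$ and $\mu_0(m-2)\ge1$.*

1. *Let all benign agents run the window detector. For any $\varphi<\rho<1$, there is an attack with*
$$e=\frac{a\mu_0c}{4n}(1-2a)^{-n/2}$$
*that raises no alarm whenever the attack-free run with the same noise is silent for the threshold constant $c/2$.*
2. *Let only agent $m$ run a local detector, of any kind, with false alarm rate at most $\alpha$. There is an attack with $e=(4a)^{1-m}/(2n)$ and alarm probability at most $\sqrt{2\alpha}$.*
3. *Let $\varphi>\mu_0$, and let all benign agents run arbitrary local detectors with joint false alarm rate at most $\alpha$. There is an attack with*
$$e\ge an^{-5}(\varphi/\mu_0)^{\lfloor\mu_0(m-2)\rfloor}$$
*and alarm probability at most $2\sqrt{2\alpha}$.*

*Proof.* In each part, $q$ is the solution of (5) with $q(0)=0$. The attacked broadcasts are $z+q$, where $z$ is attack-free.

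(1) Take $u(0)=\delta:=a\mu_0c(1-2a)^{-n/2}/4$ and no later input, so that $e=\delta/n$. Put $\xi_0=\delta A^{-1}e_0$. Then $\|\xi_0\|\le\delta/\mu_0$ and $q(k)=A^k\xi_0$ for $k\ge1$. So the attack changes only the residuals $r_i(0)$. It suffices to show that each changes by at most $c/2$.

The numbers $\nu_l=1-2a+2a\cos(2\pi l/n)$, $1\le l\le m$, are distinct and lie in $(0,1)$. Each is a double eigenvalue of $A$. By the inequality of arithmetic and geometric means,
$$\Lambda:=\prod_{l=1}^m\nu_l=\sqrt{\det A}\le(1-2a)^{n/2}.$$
The Blaschke product $\mathcal B(t)=\prod_l(\nu_l-t)/(1-\nu_lt)$ has modulus one on the unit circle and tends to $1/\Lambda$ at infinity. Hence $1-\Lambda\mathcal B(t)=\sum_lb_l/(1-\nu_lt)$ for some real $b_l$. By Parseval's identity, the sequence $b(k)=\sum_lb_l\nu_l^k$ is at $\ell^2$ distance $\Lambda$ from $(1,0,0,\dots)$.

Fix a benign agent $i$, and consider the functionals $\psi_1(h)=h_i$ and $\psi_2(h)=h_{i+1}-h_{i-1}$. The eigenspace of $\nu_l$ has a cosine and a sine eigenvector centered at $i$. On them, $(\psi_1,\psi_2)$ takes the values $(1,0)$ and $(0,2\sin(2\pi l/n))$, and the sine is nonzero. So there is $\xi_1$ with
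$$\psi_1(A^k\xi_1)=\psi_1(\xi_0)b(k),\qquad \psi_2(A^k\xi_1)=\psi_2(\xi_0)b(k).$$
Put $d(k)=q(k)-A^k(\xi_0-\xi_1)$ and $\epsilon=\Lambda\delta/\mu_0$. Then $d(0)=\xi_1-\xi_0$ and $d(k)=A^k\xi_1$ for $k\ge1$. Taking $\ell^2$ norms over time,
$$\|d_i\|_{\ell^2}\le\epsilon,\qquad\|d_{i+1}-d_{i-1}\|_{\ell^2}\le\sqrt2\,\epsilon.$$
Since $i$ is benign,
$$a\big(d_{i+1}(k)+d_{i-1}(k)\big)=d_i(k+1)-(1-2a)d_i(k),$$
so $\|d_{i+1}+d_{i-1}\|_{\ell^2}\le2\epsilon/a$. Altogether,
$$\|C_id\|_{\ell^2}\le\epsilon\sqrt{2+2/a^2}\le2\epsilon/a\le c/2.$$
The norm of the change in $r_i(0)$ is the distance of the first window of $C_iq$ from the range of $\mathcal O_i$. This is at most $\|C_id\|_{\ell^2}$.

(2) Take $u(0)=\delta:=(4a)^{1-m}/2$ and no later input. Define $g(k)=q(k)$ for $k\ge1$, and
$$g(0)=\delta\sum_{t=0}^{m-2}(I-A)^te_0.$$
This vector vanishes on $\mathcal N[m]$, so agent $m$ sees the same data in $z+q$ and $z+g$. The recursion $g(k+1)=Ag(k)$ fails only at the first step, where
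$$f=g(1)-Ag(0)=\delta(I-A)^{m-1}e_0,\qquad\|f\|\le\tfrac12.$$
Apply Lemma 3.1 with $T=1$.

(3) Put
$$T=\lfloor\mu_0(m-2)\rfloor,\qquad L=m-2-T,\qquad\delta=\frac{(\varphi/\mu_0)^T}{2\sqrt T}.$$
Let $R$ be the principal submatrix of $A$ on $J=\{1,\dots,m-1\}$, and let $W=(I-R)/(4a)$. Vectors on $J$ are extended by zero. The eigenvalues of $W$ are $\sin^2(l\pi/(2m))$ for $1\le l<m$, with unit eigenvectors $(\sqrt{2/m}\,\sin(lj\pi/m))_{j\in J}$. In particular, the spectrum of $R$ lies in $(\mu_0,1)$.

Set $h(k)=\delta R^kW^Le_1$ for $k<T$ and $h(k)=0$ for $k\ge T$. The attack is $u(k)=ah_1(k)$. For $k<T$, the vector $h(k)$ is supported on $\{1,\dots,m-2\}$, so
$$Ah(k)=\delta R^{k+1}W^Le_1+u(k)e_0.$$
Thus $g=q+h$ satisfies $g(k+1)=Ag(k)$, except for the term $f=-\delta R^TW^Le_1$ at time $T$.

The function $s^T((1-s)/(4a))^L$ decreases on $[\mu_0,1]$, because $T/(T+L)\le\mu_0$. Hence $\|f\|\le\delta\mu_0^T=\varphi^T/(2\sqrt T)$, and Lemma 3.1 applies.

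The agents $-m,\dots,-1$ observe no coordinate in $J$. So the probability that any of them raises an alarm is at most $\sqrt{2\alpha}$. Reflecting $h$ about agent $0$ gives the same bound for the agents $1,\dots,m$ under the same attack.

Finally, $R^kW^L$ is positive semidefinite, so every $u(k)$ is nonnegative. Keeping only $u(0)$ and the largest eigenvalue of $W$,
$$e\ge\frac{a\delta}n\cdot\frac2m\sin^2\frac\pi m\,\cos^{2L}\frac\pi{2m}\ge\frac{4a\delta}{nm^3}\ge an^{-5}(\varphi/\mu_0)^T.$$
Here we used $\sin(\pi/m)\ge2/m$ and $\cos^{2L}(\pi/(2m))\ge1-\pi^2/(4m)\ge1/2$. ∎

For fixed $a$, $\varphi$ and small fixed $\alpha,\beta$, these rings therefore have a sharp threshold at $\varphi=1-4a$. Below it, the best error guarantee of local detectors is $O(\sqrt{\log n}/n)$. Above it, the best guarantee is at least exponential in $n$.

## 5 Numerical Examples

The figures below are evaluations of the proved bounds. Take the ring with $n=1001$ and $a=1/8$, so that $\mu>1/2$. Let $\varphi=0.1$, $\rho=0.45$ and $c=42$. By (4), the history detectors have joint false alarm rate below $0.01$.

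Suppose there is one attacker. By (9), the probability that it stays undetected and causes $|e|>0.115$ is at most $0.001$. With window detectors on the same network, Theorem 4.7(1) gives an attack with $e>10^{57}c$. That attack changes one residual per agent, by at most half the threshold.

Now suppose there are $500$ pairwise nonadjacent attackers. By Corollary 4.1, silence of the benign agents still guarantees consensus with either detector. In contrast, the rank condition at agent $i$ requires $p\le|\mathcal N_i|=2$. Indeed, for $D=\{i\}$, row $i$ of $sI-A$ lies in the row space of $C_i$, so $P(s)$ has rank at most $n-p+|\mathcal N_i|$.

## 6 Conclusion

For the protocol of [3, 5] with detectors at all benign agents, silence guarantees consensus exactly when the benign agents form a weakly connected dominating set. The error can be bounded exactly when (U) holds. If in addition $\varphi<\rho<\mu$, the history detector gives an error bound that, for nonnegative weights, does not depend on the network. For generic nonnegative weights and fixed parameters, its order is optimal when $p\le n^{1/2-\varepsilon}$.

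We have not determined the optimal order for larger $p$. As in [5], the analysis assumes exact arithmetic and knowledge of $A$. The history detector stores all past observations, and its delay $T_0$, unlike its error bound, depends on the network.
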